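# Mean semi-deviation from a target with a limited number of portfolio revisions: when is the calendar optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an investor who minimizes a worst-case lower partial moment of final wealth over $T$ periods and may use only $k$ successive exposures to the risky assets. The conditional covariance matrix of returns is fixed, and the conditional mean lies in a fixed ellipsoid. The worst-case squared Sharpe ratio per period, $\lambda$, is assumed to lie in $(0,1]$. We ask whether choosing the revision dates in response to the market is better than fixing them in advance. For the expected squared semi-deviation it is no better when $(2\lceil T/k\rceil-1-\sqrt2)\lambda\le\sqrt2-1$. This condition is also necessary when $k\ge3$, $T\ge k+2$ and $k$ does not divide $T$. For the expected shortfall, fixed dates are never optimal when $2\le k<T$. For both measures we find the exact asymptotic optimal risk as $T\to\infty$ with $k$ and $\lambda$ fixed. In this limit monitoring divides the expected shortfall by $k^k$, and it improves the leading constant of the semi-deviation if and only if $k\ge4$.

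*MSC:* 91G10, 60G40, 90C47

*Keywords:* Portfolio choice; Lower partial moments; Distributional robustness; Adjustable robustness; Calendar rebalancing; Optimal stopping

## 1. Introduction

This paper determines when an investor who faces distribution and mean return ambiguity, and who can revise her portfolio only a few times, gains by watching the market in order to time the revisions.

Chen, He and Zhang [2] obtained robust portfolios for lower partial moments from the first two moments of returns. Pınar and Paç [1] added a riskless asset and an ellipsoid of means, and derived closed-form dynamic rules by adjustable robust optimization [3]. Their investor revises in every period. If revisions are rationed, their dates become decisions too. They may follow a calendar, or they may be stopping times triggered by gains and losses.

In diffusion models the comparison favours triggers. Åström and Bernhardsson [4] showed that event-based control of a Brownian integrator has one third of the variance of periodic control at the same average rate. Fukasawa [5] found a corresponding asymptotic advantage in discrete hedging. See [6] for hedging with a given number of trades, and [7] for time-based and move-based rebalancing under small transaction costs. The result closest in spirit to ours is that of Antunes and Hespanha [8]. For linear systems with deterministic adversarial disturbances, they show that event-triggered control cannot beat optimal periodic control in both $\ell_2$ gain and transmission rate. Other restrictions on adjustability include finitely many contingency plans [9], delays [10,11] and fixed portfolios under moment ambiguity [12]. For optimal stopping under ambiguity in general, see [13]. We know of no earlier result on the timing of revisions under moment ambiguity.

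For the expected squared semi-deviation, we show that a calendar is exactly optimal, at every horizon, if the worst-case Sharpe ratio over each interval between revisions is at most
$$\big((\sqrt2-1)/2\big)^{1/2}\approx0.455 .$$
A slightly weaker condition, (5) below, is necessary and sufficient when $k\ge3$, $T\ge k+2$ and $k\nmid T$. The threshold comes from a family of intervals, each consisting of the wealth levels at which it pays to postpone a planned revision by one period. When these intervals are nested, nature can supply the prescribed variance without ever giving the investor a reason to change her date.

The two risk measures of [1], whose single-period rules differ only by a factor of two, behave very differently here. For the expected shortfall, monitoring has value whenever $2\le k<T$. All our results assume stationary data and a worst-case Sharpe ratio per period in $(0,1]$.

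Section 2 sets up the model and solves it for fixed dates. Section 3 gives conditions under which monitoring has no value, and Section 4 gives the converse results. Section 5 computes the value of monitoring over a long horizon.

## 2. Minimizing lower partial moments with $k$ exposures: revisions at fixed dates

There are $n$ risky assets and a riskless asset with gross return $R$. Let $\xi_t$ be the vector of excess returns in period $t$ and $x_t$ the amounts invested, so that $W_t=RW_{t-1}+x_t^\top\xi_t$. The ambiguity set $\mathcal P$ consists of all laws under which, given the past, $\xi_t$ has covariance matrix $\Gamma\succ0$ and a mean in
$$\{\mu:\ \|\Gamma^{-1/2}(\mu-\mu^*)\|_2\le\sqrt\epsilon\}.$$
This is the period-by-period ambiguity of [1, Section 5] with stationary data. Put $H=\mu^{*\top}\Gamma^{-1}\mu^*$ and
$$\nu=(1-\sqrt{\epsilon/H})\,\mu^*,\qquad \theta=\Gamma^{-1}\nu,\qquad \lambda=\nu^\top\Gamma^{-1}\nu=(\sqrt H-\sqrt\epsilon)^2 .$$
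**Throughout, we assume $\epsilon<H$ and $\lambda\le1$.** We write $\tau=\lambda T$.

For a target $r$, define the *exposure* $y_t=R^{T-t}x_t$ and the *gap* $D_t=r-R^{T-t}W_t$. Then $D_t=D_{t-1}-y_t^\top\xi_t$. We assume $D_0>0$ and, by homogeneity, take $D_0=1$.

A *$k$-rule* is a sequence of measurable functions $y_t(\xi_1,\dots,\xi_{t-1})$ such that, on every path, $y_t\ne y_{t-1}$ for at most $k-1$ values of $t\ge2$. These changes are the *revisions*. Moving entirely into the riskless asset counts as one. What stays fixed between revisions is the monetary exposure. This means no trading if $\xi_t$ is read as the price change of forward contracts, and a standing mandate if it is a rate of return. A *calendar rule* is a $k$-rule whose at most $k-1$ permitted revision dates are fixed in advance.

For $m=1$ (expected shortfall) and $m=2$ (expected squared semi-deviation), the problem is
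$$V_k(T)=\inf_{k\text{-rules}}\ \sup_{\mathcal P}\ \mathbb E\,(D_T)_+^m .$$
Let $L_k(T)\le V_k(T)$ be the same quantity with the supremum restricted to finitely supported laws with conditional mean $\nu$. Our lower bounds are proved for $L_k$, which avoids questions of measurable selection. We set $L_k(0)=V_k(0)=1$.

All our upper bounds use the following observation. While the initial exposure $\theta/g$ is held, with $g>0$, the scaled gap $X_t=gD_t$ satisfies
$$X_t=g-t\lambda+U_t,\qquad U_t=\sum_{s\le t}(\lambda-\theta^\top\xi_s).$$
Every mean in the ellipsoid has $\theta^\top\mu\ge\lambda$. Hence, under any law in $\mathcal P$,
$$U_t-U_s\le M_t-M_s\qquad(s\le t),\tag{1}$$
where $M$ is a martingale with $M_0=0$ whose increments have conditional variance $\lambda$. We combine this with the elementary bounds [2,14]
$$\mathbb E(z+Z)_+^2\le z_+^2+w,\qquad \mathbb E(z+Z)_+\le\tfrac12\big(z+\sqrt{z^2+w}\big),\tag{2}$$
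valid when $Z$ has mean $0$ and variance $w$.

For lower bounds, call $M$ a *test martingale* if it is finitely supported, starts at $0$ and has increments of conditional variance $\lambda$. An example is the *crash martingale* of size $J>0$. Its increments are independent and equal $J$ (a crash) with probability $\lambda/(J^2+\lambda)$, and $-\lambda/J$ otherwise.

**Lemma 1.** *Let $k\ge2$, and let $v$ be positive and non-increasing, with $v(N)\le L_{k-1}(N)$ for $0\le N<T$. Then*
$$L_k(T)\ge\inf_{g>0}\ g^{-m}\sup_M\ \inf_{1\le\vartheta\le T}\ \mathbb E\big[(g-\vartheta\lambda+M_\vartheta)_+^m\,v(T-\vartheta)\big],\tag{3}$$
*where $M$ ranges over test martingales and $\vartheta$ over their stopping times. For $k=1$ the same holds with $\vartheta=T$ and $v(0)=1$.*

**Proof.** Take a $k$-rule with first exposure $y\ne0$, and put $g=(\lambda/y^\top\Gamma y)^{1/2}$. The Cauchy–Schwarz inequality gives $g\,y^\top\nu\le\lambda$. Choose an orthonormal basis $(e_i)$ with $e_1$ in the direction of $\Gamma^{1/2}y$. Given $M$ and independent fair signs $\zeta_{t,i}$, set
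$$\xi_t=\nu+\Gamma^{1/2}\Big(-\lambda^{-1/2}(M_t-M_{t-1})e_1+\sum_{i\ge2}\zeta_{t,i}e_i\Big).$$
These returns have conditional mean $\nu$ and covariance $\Gamma$.

Let $\vartheta$ be the last period before the first revision, or $T$ if there is none. Given the signs, it is a stopping time of $M$, and $gD_\vartheta\ge g-\vartheta\lambda+M_\vartheta$. After each of the finitely many histories ending at $\vartheta$, the investor follows a $(k-1)$-rule. Continue that history with a nearly worst law for this rule. The conditional risk is then at least $(D_\vartheta)_+^m v(T-\vartheta)$, up to an arbitrarily small error. This gives (3).

If $y=0$, the same continuation bounds the risk below by $v(T-1)$. This is at least the right side of (3), as one sees by taking $\vartheta=1$ and $g\to\infty$. For $k=1$ no continuation is needed, and $y=0$ has risk $1$, which is again the limit as $g\to\infty$. □

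Write $T=k(q-1)+p$ with $q=\lceil T/k\rceil$ and $1\le p\le k$. Define $C_k(0)=1$ and
$$C_k(T)=\min_{T_1+\dots+T_k=T}\ \prod_{i=1}^k\frac1{1+\lambda T_i}=\frac1{(1+q\lambda)^p\,(1+(q-1)\lambda)^{k-p}},$$
the minimum being over non-negative integers.

**Proposition 1.** *For $m=1,2$, the least worst-case risk of a calendar rule is $C_k(T)$. It is attained with $p$ blocks of length $q$ and $k-p$ of length $q-1$. Throughout a block of length $N$ that starts with gap $D$, the exposure is*
$$y=\frac2m\,\frac{D_+}{1+N\lambda}\,\theta .\tag{4}$$
*Moreover, $L_1(T)=V_1(T)=1/(1+\tau)$, and $L_k(T)\ge(1+\lambda)^{-T}$ for all $k$.*

**Proof.** Consider one block with $D=1$, and put $Z=(1+M_N)/(1+N\lambda)$. By (1), the gap at its end is at most $Z$ if $m=2$, and at most $2Z-1\le Z^2$ if $m=1$. Since $\mathbb EZ^2=1/(1+N\lambda)$, rule (4) has risk at most $C_k(T)$.

Now apply Lemma 1 with $k=1$, writing $z=g-\tau$. For $m=2$, crash martingales give $\mathbb E(z+M_T)_+^2\to z_+^2+\tau$ as $J\to\infty$, and $z_+^2+\tau\ge g^2/(1+\tau)$.

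For $m=1$, use the test martingale with $z+M_t=\pm\sqrt{z^2+t\lambda}$, a discrete version of the parabolic martingale in [15]. By the Cauchy–Schwarz inequality,
$$\mathbb E(z+M_T)_+=\frac{z+\sqrt{z^2+\tau}}2\ge\frac12\Big(z+\frac{(1-\tau)z+2\tau}{1+\tau}\Big)=\frac g{1+\tau}.$$
Thus $L_1(T)\ge1/(1+\tau)$ in both cases. Applying this block by block gives the lower bound for calendar rules. The last assertion follows because every rule is a calendar rule with $T$ blocks. □

For $k\ge T$ and $m=2$, (4) is the dynamic rule of [1, Theorem 4]. Our question is whether $V_k(T)=C_k(T)$ when $k<T$.

## 3. Mean semi-deviation: when monitoring has no value

**Theorem 1.** *Let $m=2$. Then $L_k(T)=V_k(T)=C_k(T)$, so that the calendar rule (4) is optimal among all $k$-rules, in each of the following cases.*

1. *The block length $q=\lceil T/k\rceil$ satisfies*
$$(2q-1-\sqrt2)\,\lambda\le\sqrt2-1.\tag{5}$$
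2. *$k\le2$.*
3. *$k=3$ and $3$ divides $T$.*
4. *$T\le k+1$.*

The proof rests on the following construction. Let $v$ be positive and strictly decreasing, and suppose that $N$ periods remain. For $0\le u\le N$ put $b_u=v(N-u)$ and
$$F_u(x)=\big[(x-u\lambda)_+^2+u\lambda\big]b_u,\qquad P_u(x)=\big[(x-u\lambda)^2+u\lambda\big]b_u,\qquad \Phi_N=\min_uF_u .$$
Here $F_u(x)$ is the cost of committing, at scaled gap $x$, to revise after $u$ more periods, when $v$ measures the risk after the revision. Expanding gives
$$P_{u+1}(x)-P_u(x)=(b_{u+1}-b_u)\big[(x-u\lambda-a_u)^2-\rho_u^2\big],\tag{6}$$
where
$$a_u=\frac{\lambda b_{u+1}}{b_{u+1}-b_u},\qquad \rho_u^2=a_u^2-(1+\lambda)a_u-u\lambda .$$
Hence $I_u=\{P_{u+1}<P_u\}$ is the open interval with centre $u\lambda+a_u$ and radius $\rho_u$. It is empty when the expression for $\rho_u^2$ is not positive. Put $I_N=\emptyset$. We call $v$ *nested at $N$* if $I_0\supseteq I_1\supseteq\dots\supseteq I_N$.

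**Lemma 2.** *Let $m=2$ and $k\ge2$. Suppose that, for every $N<T$, $v(N)\le L_{k-1}(N)$ and $v$ is nested at $N$. Then*
$$L_k(T)\ge\min_{1\le u\le T}\frac{v(T-u)}{1+u\lambda}.$$

**Proof.** For $z\in\mathbb R$ and $s>0$, the law on $\{z-s,\ z+\lambda/s\}$ with mean $z$ has variance $\lambda$. We first show that, for $X$ with this law,
$$\sup_{s>0}\mathbb E\,\Phi_N(X)\ge\min_{0\le u\le N}\big[(z-u\lambda)_+^2+(u+1)\lambda\big]b_u.\tag{7}$$

We have $\Phi_N=\min_uP_u$ on $[0,\infty)$. Indeed, $F_u(x)=P_u(x)$ if $u\lambda\le x$. If $u\lambda>x$, then $i=\lfloor x/\lambda\rfloor<u$, and $\lambda\le1$ gives
$$F_i(x)=P_i(x)\le(\lambda^2+i\lambda)b_i\le u\lambda b_u=F_u(x).$$
Also $\overline{I_0}\subset(0,\infty)$, because $\rho_0^2<a_0^2$. Nestedness now yields
$$\Phi_N=P_u\ \text{ on }\overline{I_{u-1}}\setminus I_u\quad(u\ge1),\qquad \Phi_N(x)=x_+^2\,b_0\ \text{ for }x\notin I_0.$$

Let $u$ be the least index with $(z-u\lambda-a_u)^2+\lambda\ge\rho_u^2$, or $u=N$ if there is none. If $I_u=(\alpha',\omega')$ is non-empty, this inequality says that $(z-\alpha')(\omega'-z)\le\lambda$.

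Suppose first that $u\ge1$. Then $I_{u-1}=(\alpha,\omega)$ satisfies $(z-\alpha)(\omega-z)>\lambda$. Both atoms lie in $\overline{I_{u-1}}$ when $s$ belongs to the non-empty interval $S=[\lambda/(\omega-z),\ z-\alpha]$. We choose $s\in S$ so that both also avoid $I_u$.

- If $I_u$ is empty, any $s\in S$ will do.
- If $z\le\alpha'$, take $s=\lambda/(\omega-z)$. If $z\ge\omega'$, take $s=z-\alpha$.
- If $z\in I_u$, we need $s\in[z-\alpha',\ \lambda/(\omega'-z)]$. This interval is non-empty, and it meets $S$ because $\alpha\le\alpha'$ and $\omega'\le\omega$.

Then $\mathbb E\,\Phi_N(X)=\mathbb EP_u(X)=[(z-u\lambda)^2+(u+1)\lambda]b_u$, which gives (7).

Suppose next that $u=0$. If $z\in(\alpha',\omega']$, take $s=z-\alpha'$. Both atoms are then positive and outside $I_0$, so $\mathbb E\,\Phi_N(X)=(z^2+\lambda)b_0$. Otherwise both atoms are outside $I_0$ for small $s$, and $\mathbb E\,\Phi_N(X)\to(z_+^2+\lambda)b_0$ as $s\to0$. This proves (7).

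Fix $g,\delta>0$. Starting from $X_0=g$, draw $X_{t+1}$ from a law that attains (7) within $\delta$, with $z=X_t-\lambda$ and $N=T-t-1$. Then $X_t=g-t\lambda+M_t$ for a test martingale $M$. For $t\ge1$ the right side of (7) is at least $\Phi_{T-t}(X_t)$, so $\Phi_{T-t}(X_t)+t\delta$ is a submartingale on $1\le t\le T$. Since $\Phi_N(x)\le x_+^2v(N)$, every stopping time $1\le\vartheta\le T$ satisfies
$$\mathbb E\big[(X_\vartheta)_+^2v(T-\vartheta)\big]\ge\min_{1\le u\le T}\big[(g-u\lambda)_+^2+u\lambda\big]v(T-u)-T\delta .$$
The bracket on the right is at least $g^2/(1+u\lambda)$. Let $\delta\to0$ and apply Lemma 1. □

**Proof of Theorem 1.** By Proposition 1, it suffices to show that $L_k(T)\ge C_k(T)$.

*Case 1.* Put
$$\beta=\frac{1+q\lambda}{1+(q-1)\lambda},\qquad K=\min_{u=0,1,\dots}\frac{\beta^u}{1+u\lambda}\le1 .$$
The minimum is attained at both $u=q-1$ and $u=q$. For $v(N)$ proportional to $\beta^{-N}$, formula (6) has
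$$a_u=1+q\lambda,\qquad \rho_u^2=\lambda\big[(q-1)(1+q\lambda)-u\big].\tag{8}$$
If $q=1$, all the intervals are empty.

Let $q\ge2$. Consecutive centres differ by $\lambda$, and $\rho_u^2-\rho_{u+1}^2=\lambda$. A non-empty $I_{u+1}$ therefore lies in $I_u$ exactly when $\rho_u-\rho_{u+1}\ge\lambda$, that is, when $\rho_u+\rho_{u+1}\le1$. The most demanding case is $u=0$. Since $\lambda\le1$,
$$\rho_0+\rho_1\le1\iff\rho_0\le\frac{1+\lambda}2\iff\big(1+(2q-1)\lambda\big)^2\le2(1+\lambda)^2\iff(5).\tag{9}$$
Thus $v$ is nested at every $N$.

We have $L_1(N)\ge K\beta^{-N}$ for all $N$. Lemma 2 and induction on $j$ give $L_j(N)\ge K^j\beta^{-N}$ for all $j$ and $N$. Finally, $K^k\beta^{-T}=C_k(T)$, because each optimal block has length $q-1$ or $q$.

*Case 2.* The case $k=1$ is in Proposition 1. For $k=2$ take $v(N)=1/(1+N\lambda)$. Then $a_u=1+(N-u)\lambda$, so all the intervals have centre $1+N\lambda$. Their radii decrease with $u$. Lemma 2 gives $L_2(T)\ge C_2(T)$.

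*Case 3.* Take $v(N)=(1+N\lambda/2)^{-2}\le C_2(N)=L_2(N)$. For $u<N$ put $w_u=1+(N-u)\lambda/2-\lambda/4\ge1$. Then
$$a_u=w_u+\frac\lambda2+\frac{\lambda^2}{16w_u}.$$
Suppose $I_{u+1}\ne\emptyset$, and put
$$d=a_u-a_{u+1}=\frac\lambda2-\frac{\lambda^3}{32w_uw_{u+1}},\qquad A=a_u+a_{u+1}-1-\lambda\in(0,2w_u].$$
We have $\rho_u^2-\rho_{u+1}^2=dA+\lambda$. Also $\rho_u+\rho_{u+1}\le A$, because $\rho_i\le a_i-(1+\lambda)/2$. Therefore
$$\rho_u-\rho_{u+1}\ge d+\frac{\lambda}{2w_u}\ge\lambda-d.$$
The centres are at distance $\lambda-d$, so $I_{u+1}\subseteq I_u$. Lemma 2 and the arithmetic–geometric mean inequality give $L_3(T)\ge(1+\tau/3)^{-3}$ for all $T$. This equals $C_3(T)$ when $3$ divides $T$.

*Case 4.* If $T\le k$, then $q=1$ and Case 1 applies. For $T=k+1$, use induction on $k$ with $v(N)=C_{k-1}(N)$ for $N\le k$. Since $v(N)=(1+\lambda)^{-N}$ for $N\le k-1$, we have $a_u=1+\lambda$ for $u\ge1$. Only $I_0$ can then be non-empty, and Lemma 2 applies. □

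Condition (5) holds whenever $q\lambda\le(\sqrt2-1)/2$, and $q\lambda$ is the worst-case squared Sharpe ratio over a block. Consider, for example, an investor whose worst-case annual Sharpe ratio is $0.45$ and who is allowed as many exposures as there are years in her horizon. Revising once a year is optimal for her, even if she can observe prices every day.

## 4. Mean semi-deviation and expected shortfall: when monitoring has value

**Theorem 2.** *Let $m=2$.*

1. *Suppose $k\ge3$, $T\ge k+2$ and $k\nmid T$. Then $V_k(T)=C_k(T)$ if and only if (5) holds.*
2. *Suppose $k\ge4$ and $\sigma>0$ satisfy $2(k-2)\sqrt{\sigma+\sigma^2}>k+2\sigma$. If $T=kq$ and $\lambda=\sigma/q$, then $V_k(T)<C_k(T)$ for all sufficiently large $q$.*

In both parts a single look at the market, shortly before a scheduled revision, is enough to beat the calendar.

Take integers $1\le\ell<s$ with $s+\ell\le T$, and put $h=\ell\lambda$ and $\sigma=s\lambda$. Assume that $s$ is an optimal length for the first block, so that $C_k(T)=C_{k-1}(T-s)/(1+\sigma)$. For $i=0,1,2$ let
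$$b_i=C_{k-1}(T-s+\ell-i\ell).$$
Define $F_i$, $P_i$, $I_0$ and $I_1$ as in Section 3, with these $b_i$ and with $h$ in place of $\lambda$.

**Lemma 3.** *Suppose $I_0=(\alpha_0,\omega_0)$ and $I_1=(\alpha_1,\omega_1)$ are non-empty and*
$$\alpha_0<\alpha_1,\qquad\omega_0<\omega_1,\qquad(1+h-\alpha_0)(\alpha_1-1-h)<\sigma-h.\tag{10}$$
*Then $V_k(T)<C_k(T)$.*

**Proof.** Hold $\theta/(1+\sigma)$ and observe the scaled gap $x$ after $s-\ell$ periods. Choose $i\in\{0,1,2\}$ minimizing $F_i(x)$, and wait $i\ell$ more periods. Then start the optimal calendar rule with $k-1$ exposures.

The function $\min_iF_i$ is non-decreasing. By (1) and (2), the risk under any law in $\mathcal P$ is at most $(1+\sigma)^{-2}\,\mathbb E\min_iP_i(X)$, where $X$ has mean $1+h$ and variance $\sigma-h$.

The function $P_1-\min(P_0,P_2)$ is positive outside $[\alpha_0,\alpha_1]$. Indeed, $P_0<P_1$ for $x<\alpha_0$ and for $x\ge\omega_1$, while $P_2<P_1$ on $(\alpha_1,\omega_1)$. It grows at least linearly on leaving $[\alpha_0,\alpha_1]$, and quadratically at infinity. Hence there is a $\delta>0$ such that
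$$\min_iP_i(x)\le P_1(x)-\delta(x-\alpha_0)(x-\alpha_1)\qquad(x\in\mathbb R).$$
Inside $[\alpha_0,\alpha_1]$ this is trivial, since the product is non-positive there. Taking expectations,
$$\mathbb E\min_iP_i(X)\le(1+\sigma)b_1-\delta\big[\sigma-h-(1+h-\alpha_0)(\alpha_1-1-h)\big].$$
The bracket is positive and independent of the law, and $b_1/(1+\sigma)=C_k(T)$. □

**Proof of Theorem 2.** *Part 1.* Sufficiency is in Theorem 1. Suppose that (5) fails. Here $q\ge2$ and $1\le p\le k-1$. Take $\ell=1$. If $p\ge2$, take $s=q$. If $p=1$, then $T\ge k+2$ forces $q\ge3$, and we take $s=q-1$.

In either case $T-s-1$ and $T-s+1$ lie in $[(k-1)(q-1),\,(k-1)q]$. Thus $b_1/b_0=b_2/b_1=\beta$, and the intervals are given by (8). Clearly $\alpha_0<\alpha_1$, and (9) gives $\omega_0<\omega_1$. From (8),
$$(q-1)\lambda<\rho_1<\rho_0<(q-1)\lambda+\frac{1+\lambda}2 .$$
Consequently
$$1+\lambda-\alpha_0=\rho_0-(q-1)\lambda\in(0,1),\qquad \alpha_1-1-\lambda=q\lambda-\rho_1<\lambda.$$
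Their product is less than $\lambda\le(s-1)\lambda$, so (10) holds.

*Part 2.* Take $s=q$ and $\ell=j=k-1$. Then $h\to0$ as $q\to\infty$, and $b_i=(1+\sigma+(1-i)h/j)^{-j}$. Taylor expansion gives
$$a_0=1+\sigma+\frac{j+1}{2j}h+O(h^2),\qquad a_1=1+\sigma+\frac{j-1}{2j}h+O(h^2).$$
Both radii tend to $\sqrt{\sigma+\sigma^2}$. The centre of $I_1$ exceeds that of $I_0$ by $(k-2)h/j+O(h^2)$, and
$$\rho_0-\rho_1=\frac{(k+2\sigma)h}{2j\sqrt{\sigma+\sigma^2}}+O(h^2).$$
For small $h$, the hypothesis therefore gives $\omega_0<\omega_1$. Also $0<\alpha_1-\alpha_0=O(h)$. The product in (10) is at most $(\alpha_1-\alpha_0)^2/4$, which tends to $0$, so Lemma 3 applies. □

For every $\sigma>(\sqrt2-1)/2$, the hypothesis of part 2 holds for all large $k$. As a bound on $q\lambda$ valid for all $k$ and $q$, the constant $(\sqrt2-1)/2$ is therefore best possible even for equal blocks.

To illustrate, take $T=5$ and $k=3$, so that (5) reads $\lambda\le0.2612\ldots$. The numerical examples of [1] use $H=0.24$ and $H=0.54$. In the first market the calendar is optimal for every $\epsilon<H$. In the second it is optimal exactly when $0.05007\ldots\le\epsilon<H$. Sufficient ambiguity about the mean thus removes the benefit of monitoring.

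The expected shortfall has no such threshold.

**Theorem 3.** *Let $m=1$ and $2\le k<T$. Then $V_k(T)<C_k(T)$.*

**Proof.** Here $q\ge2$. Put $\sigma=q\lambda$, $g=(1+\sigma)/2$ and $b=C_{k-1}(T-q)$. Follow the calendar rule with first block $q$, with one change: if the gap after $q-1$ periods is non-positive, move into the riskless asset for good. Define the non-decreasing function
$$\psi(z)=\tfrac12\big(z+\sqrt{z^2+\lambda}\big)\,\mathbf 1_{\{z>-\lambda\}}.$$
By (1) and (2), the risk is at most $(b/g)\,\mathbb E\psi(Z)$, where $Z$ has mean $g-\sigma$ and variance $\sigma-\lambda>0$.

The positive quadratic $Q(z)=((z+g)^2+\lambda)/(4g)$ satisfies
$$Q(z)-\tfrac12\big(z+\sqrt{z^2+\lambda}\big)=\frac{(\sqrt{z^2+\lambda}-g)^2}{4g}.$$
The right side vanishes only at $\pm z_*$, where $z_*=\sqrt{g^2-\lambda}$, and these zeros have order two. Since $g\ge\frac12+\lambda$, we have $z_*>\lambda$, so $\psi=0$ near $-z_*$. It follows that $Q(z)-\psi(z)\ge\delta(z-z_*)^2$ on $\mathbb R$ for some $\delta>0$. As $\mathbb EQ(Z)=\frac12$, the risk is at most
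$$\frac bg\Big(\frac12-\delta(\sigma-\lambda)\Big)<\frac b{1+\sigma}=C_k(T).\qquad\square$$

## 5. The value of monitoring over a long horizon

For fixed $k$ and $\lambda$, calendar rules have optimal risk $C_k(T)\sim k^k\tau^{-k}$ under both measures. Monitoring leaves the power of $\tau$ unchanged, and the constant can be computed exactly.

**Theorem 4.** *Fix $k$ and $\lambda$. As $T\to\infty$, $V_k(T)\sim c_k(\lambda T)^{-k}$, with the following constants.*

1. *For $m=1$, $c_k=1$ for every $k$.*
2. *For $m=2$, $c_1=1$, $c_2=4$ and*
$$c_k=c_{k-1}\min_{0<\sigma<1}\frac1{\sigma^2(1-\sigma)^2}\int_0^\sigma(1-s)^{3-k}\,ds\qquad(k\ge3).$$

**Proof.** We show by induction that $\tau^kL_k(T)$ and $\tau^kV_k(T)$ both tend to $c_k$. The cases $k\le m$ follow from Proposition 1 and Theorem 1. For $k\ge m+1$ we prove that $c_k=\gamma_kc_{k-1}$, where
$$\gamma_k=\inf_{0<\sigma<1}\frac1{\sigma^m(1-\sigma)^2}\int_0^\sigma(1-s)^{m+1-k}\,ds.$$
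For $m=1$ the expression is at least $1$ and tends to $1$ as $\sigma\to0$, so $\gamma_k=1$.

*Upper bound.* Fix $0<\sigma<1$ and $0<\eta<1-\sigma$. Put
$$g=\lambda\lceil\sigma T\rceil,\qquad b=\lambda\lceil T^{4/5}\rceil,\qquad B=\lambda\lfloor(1-\sigma-\eta)T\rfloor,$$
and let $t_0=(g+b)/\lambda$ and $t_1=(g+B)/\lambda$. For large $T$ we have $t_0<t_1\le(1-\eta)T+1$. Hold $\theta/g$, and let $\vartheta$ be the first $t\le t_0$ with $U_t>b$.

- If there is no such $t$, then $X_{t_0}\le0$. Move into the riskless asset at $t_0$.
- If $U_\vartheta\le B$, keep the exposure until $t_1$ and revise then.
- If $U_\vartheta>B$, revise at $\vartheta$.

In the last two cases, continue with a nearly optimal $(k-1)$-rule, multiplied by the positive part of the gap.

The first case contributes no risk. The second has probability at most $\tau/b^2$, by (1) and Kolmogorov's inequality, and in it $X_{t_1}\le M_{t_1}-M_\vartheta$. Its contribution is therefore at most
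$$g^{-m}\,\frac{\tau}{b^2}\,\tau^{m/2}\,V_{k-1}(T-t_1)=O\big(T^{-k+2/5-m/2}\big)=o(T^{-k}).$$

In the third case, with $\vartheta=t$, the increment $\Delta=U_t-U_{t-1}$ exceeds $B-b$, and $X_t\le(g+b-t\lambda)+\Delta$. For $c\ge0$ the ratio $(c+\Delta)^m/\Delta^2$ is non-increasing in $\Delta>0$. Hence
$$(X_t)_+^m\le\Delta_+^2\,\frac{(g+B-t\lambda)^m}{(B-b)^2}.$$
Now $\mathbb E\Delta_+^2\le\lambda$, and $g+B\le\tau$ for large $T$. The contribution of this case is thus at most
$$\frac{\lambda}{g^m(B-b)^2}\sum_{t\le t_0}(\tau-t\lambda)^mV_{k-1}(T-t)\ \sim\ \frac{c_{k-1}\,\tau^{-k}}{\sigma^m(1-\sigma-\eta)^2}\int_0^\sigma(1-s)^{m+1-k}ds.$$
Letting $\eta\to0$ and optimizing over $\sigma$ gives $\limsup\tau^kV_k(T)\le\gamma_kc_{k-1}$.

*Lower bound.* Fix $0<\eta<\frac12$. For large $T$, the function
$$v(N)=(1-\eta)\,c_{k-1}\,(N\lambda+\eta\tau)^{1-k}$$
is at most $L_{k-1}(N)$ for every $N$. For large $N$ this follows from the induction hypothesis, and for bounded $N$ from $L_{k-1}(N)\ge(1+\lambda)^{-N}$.

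Apply Lemma 1. Given $g>0$, use the crash martingale of size $J=(\tau-g)_++2\eta\tau$, and write $X_t=g-t\lambda+M_t$. The probability that any crash occurs tends to $0$. This and all the estimates below are uniform in $g$ and $\vartheta$. Let $t_*$ be the value of $\vartheta$ on the path without a crash.

Suppose $t_*\lambda<(1-\eta)g$. On that path, for large $T$,
$$X_\vartheta=g-t_*\lambda(1+1/J)\ge\eta g/2.$$
The expectation in (3), divided by $g^m$, is then at least a positive constant times $\tau^{1-k}$. This exceeds the required bound.

Otherwise $\sigma:=(1-\eta)g/\tau\le t_*/T\le1$. If the first crash occurs at $t\le t_*$, then $\vartheta\ge t$ and, for large $T$,
$$X_\vartheta\ge g-\vartheta\lambda+J-\tau/J\ge(T-\vartheta)\lambda+\eta\tau.$$
Since $m+1-k\le0$, it follows that
$$X_\vartheta^m\,v(T-\vartheta)\ge(1-\eta)\,c_{k-1}\big((1+2\eta)\tau-t\lambda\big)^{m+1-k}.$$
Each such event has probability $(1-o(1))\lambda/J^2$, and $J\le(1+2\eta-\sigma)\tau$. Sum over $t\le t_*$ and bound the sum below by an integral. The expectation in (3), divided by $g^m$, is at least
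$$(1-o(1))\,\frac{(1-\eta)^{m+1}c_{k-1}\,\tau^{-k}}{\sigma^m(1+2\eta-\sigma)^2}\int_0^\sigma(1+2\eta-s)^{m+1-k}ds.$$
After rescaling $\sigma$ and $s$ by $1+2\eta$, this is at least
$$(1-o(1))\,(1-\eta)^{m+1}(1+2\eta)^{-k}\,\gamma_kc_{k-1}\tau^{-k}.$$
Letting $\eta\to0$ gives $\liminf\tau^kL_k(T)\ge\gamma_kc_{k-1}$. □

The rule in the proof plans to reach the target well before the horizon. It revises at once only after a loss so large that the current exposure can hardly close the gap in the time left. Nature's reply is one such loss for each exposure, an instance of the single large jump principle for heavy-tailed sums [16].

**Table 1.** Limit of $V_k(T)/C_k(T)$ as $T\to\infty$ (decimals rounded).

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $m=2$ | 1 | 1 | 1 | 0.852 | 0.662 | 0.484 |
| $m=1$ | 1 | $1/4$ | $1/27$ | $1/256$ | $1/3125$ | $1/46656$ |

For $m=2$ we have $\gamma_3=27/4$, so $c_3=27$. For $k\ge4$ the integral is strictly less than $\sigma(1-\sigma)^{3-k}$. Taking $\sigma=1/k$ gives $\gamma_k<k^k/(k-1)^{k-1}$. Hence $c_k<k^k$ exactly when $k\ge4$, and Case 3 of Theorem 1 has no analogue for larger $k$.

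Still for $m=2$, the choice $\sigma=z/k$ and the bound $(1-s)^{3-k}\ge e^{(k-3)s}$ show that
$$\gamma_k/k\to\min_{z>0}\frac{e^z-1}{z^2}\approx1.544\qquad(k\to\infty).$$
By Stirling's formula, $(c_k/k^k)^{1/k}$ tends to this constant divided by $e$, about $0.568$. With many exposures and a much longer horizon, monitoring thus multiplies the semi-deviation risk by about $0.568$ per exposure.

## 6. Conclusion

We compared fixed and market-dependent revision dates under distribution and mean return ambiguity, for stationary data with $0<\lambda\le1$. For the expected squared semi-deviation, the closed-form calendar rule is optimal under condition (5). The condition is exact when $k\ge3$, $T\ge k+2$ and $k\nmid T$. For the expected shortfall, monitoring is valuable whenever $2\le k<T$. We also computed its long-horizon value for both measures.

One case of the finite-horizon classification remains open: $m=2$, $k\ge4$ and $T$ a proper multiple of $k$. There the calendar is optimal under (5), and it is not optimal in the situations of Theorem 2(2) and Theorem 4. We have not located the exact boundary between these regions.
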